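# Continuous Algorithms and Non-Linear Widths of Classes with Mixed Smoothness in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic orders in $L_\infty$ of the Alexandroff, manifold and four related non-linear $n$-widths of the unit balls of periodic Besov spaces $\mathbf B^A_{p,\theta}$ of mixed smoothness. The result holds in every dimension, for all $1\le p\le\infty$, $0<\theta\le\infty$ and smoothness $r>1/p$. The orders are attained by a continuous algorithm of $n$-term approximation by de la Vallée Poussin kernels. We prove the same for Sobolev spaces with $1<p<\infty$, $r>1/p$, $r\ne1/2$, and obtain partial results for them at $r=1/2$. For $r>\max\{1/p,1/2\}$ and $\theta\ge1$ we also give estimates in $L_q$ which are sharp uniformly in $1\le q\le\infty$.

## 1. INTRODUCTION

Let $W$ be a compact subset of a real normed space $X$. Denote by $\mathbf M_n\subset l_\infty$ the set of sequences with at most $n$ non-zero entries. For a bounded family $\Phi=\{\varphi_i\}$ in $X$, put $R_\Phi x:=\sum x_i\varphi_i$. The error of an algorithm $\mathcal A:W\to X$ is $\sup_{f\in W}\|f-\mathcal A(f)\|$. Dinh Dung [5] studies six non-linear widths, which are the infima of this error over the following algorithms.

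- For the Alexandroff width $a_n$: continuous mappings into complexes in $X$ of dimension at most $n$.
- For the manifold width $\delta_n$ of [4], and for $\beta_n$: compositions of continuous mappings $W\to Z\to X$, with $Z=\mathbf R^n$ and $Z=\mathbf M_n$, respectively.
- For $\alpha_n$: mappings $R_\Phi\circ G$ with $G:W\to\mathbf M_n$ continuous.
- For $\tau_n$ and $\tau_n'$: continuous mappings into $R_\Phi(\mathbf M_n)$, where $\Phi$ meets each finite dimensional subspace in a finite set or, respectively, is finite.

We write $\gamma_n(W,X)$ for any one of them.

Our functions are real and are defined on $\mathbf T^d=(\mathbf R/\mathbf Z)^d$. For $x\in\mathbf R^d_+$ put $|x|:=x_1+\dots+x_d$. Given a finite set $A\subset\mathbf R^d$, let
$$S(x):=\max_{\alpha\in A}(\alpha,x),\qquad r:=\min\{S(x):x\in\mathbf R^d_+,\ |x|=1\}.$$
Let $\Delta$ be the polytope of minimizers and $\nu:=\dim\Delta$. We assume $r>0$; then $r$ and $\nu$ are the parameters used in [5]. The symmetric case $S(x)=r|x|$ has $\nu=d-1$. The unit balls of the Besov and Sobolev spaces with smoothness $A$ are denoted by $\mathbf{SB}^A_{p,\theta}$ and $\mathbf{SW}^A_p$ (see Section 3). Throughout, $n\ge4$ and
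$$L:=\log_2n.$$
Constants in $\ll$ and $\asymp$ may depend on $A,d,p,\theta$ and on other fixed parameters. In our results they do not depend on $n$ or $q$.

Let $V_m(t):=\sin(\pi mt)\sin(3\pi mt)/(m\sin^2\pi t)$ be the de la Vallée Poussin kernel. Up to normalization, the dictionary $\mathbf V$ of [5] consists of the functions
$$\varphi_{k,s}(x):=\prod_{i=1}^d\frac{1}{6\cdot2^{k_i}}V_{2^{k_i+1}}\Big(x_i-\frac{s_i}{6\cdot2^{k_i}}\Big),\qquad k\in\mathbf Z^d_+,\quad 0\le s_i<6\cdot2^{k_i}.$$
We say that an order is *attained by* $\mathbf V$ if, up to a constant, it bounds the error of an algorithm $R_{\mathbf V}\circ G$, where $G$ is a positive homogeneous continuous mapping into $\mathbf M_n$ involving only finitely many elements of $\mathbf V$.

The main theorem of [5] states that for $1<p,q<\infty$ and $2\le\theta\le\infty$, under a lower restriction on the smoothness,
$$\gamma_n(\mathbf{SB}^A_{p,\theta},L_q)\asymp n^{-r}L^{\nu(r+1/2-1/\theta)},\qquad\gamma_n(\mathbf{SW}^A_p,L_q)\asymp n^{-r}L^{\nu r},\tag{1}$$
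with constants depending on $q$, and that these orders are attained by $\mathbf V$. Its proof applies the Littlewood–Paley theorem in $L_q$ and does not reach $q=1$ or $q=\infty$. For later work see [7], [8]. Dũng and Nguyen [6] point out that the order of $\delta_n$ in $L_\infty$ was unknown even for the mixed Hölder class in two variables.

More is known about entropy numbers and Kolmogorov widths in $L_\infty$ in the symmetric case. Bilyk, Neumayer and Ullrich [2] recently found their orders for $r>1/2$ and $p,\theta\ge2$, with upper bounds going back to Belinsky [1]. Further endpoint cases are treated in [10]. For $1/p<r\le1/2$, Temlyakov and Ullrich [16] gave upper bounds, whose sharpness for Sobolev classes is left open in [2]. An upper bound for Kolmogorov widths also bounds $\gamma_n$, but gives no algorithm in $\mathbf V$. A lower bound for entropy numbers does not in general pass to $\gamma_n$, since Carl's inequality fails for manifold widths [3].

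Let us describe our results. Put
$$\bar r:=r-(1/\theta-1)_+,\qquad\kappa:=(1-1/\theta)_+.$$
For $\nu\le1$ let $E_\theta(n):=n^{-r}L^{\nu(r+1-1/\theta)_+}$, and for $\nu\ge2$ let
$$E_\theta(n):=n^{-r}\begin{cases}1,&\bar r\le0,\\ L^{\bar r+\nu\kappa},&0<\bar r<1/2,\\ L^{1/2+\nu\kappa}(\log L)^\kappa,&\bar r=1/2,\\ L^{\nu(r+1/2-1/\theta)+1/2},&\bar r>1/2.\end{cases}$$
For all $1\le p\le\infty$, $0<\theta\le\infty$ and $r>1/p$, we prove that
$$\gamma_n(\mathbf{SB}^A_{p,\theta},L_\infty)\asymp E_\theta(n),\tag{2}$$
and that this order is attained by $\mathbf V$. For $1<p<\infty$, $r>1/p$ and $\nu\ge1$, we prove that
$$\gamma_n(\mathbf{SW}^A_p,L_\infty)\asymp n^{-r}\begin{cases}L^{\nu(1-r)+r},&r<1/2,\\ L^{(\nu+1)/2}(\log L)^{1/2},&r=1/2,\ \nu\ge2,\\ L^{\nu r+1/2},&r>1/2,\end{cases}\tag{3}$$
and that this order is attained by $\mathbf V$ if $r\ne1/2$. For Sobolev classes with $r=1/2$, $\nu=1$, our bounds differ by a factor $(\log L)^{1/2}$.

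If $\nu\ge1$, $r>1/p$ and $\bar r>1/2$, the passage from (1) to (2) is described by
$$\gamma_n(\mathbf{SB}^A_{p,\theta},L_q)\asymp n^{-r}L^{\nu(r+1/2-1/\theta)}\min\{q,L\}^{1/2},\qquad1\le q\le\infty.\tag{4}$$

The upper bounds rest on a continuous substitute for Maurey's random sampling. We minimize the error plus a weighted $l_1$ penalty, and show that the minimizer is sparse for every input. The weights involve numbers drawn at random once for all inputs, so the algorithm is less explicit than that of [5]. Randomly weighted $l_1$ penalties appear, for another purpose, in [11]. Our use of the contraction principle follows Talagrand [15].

For the lower bounds we apply the Borsuk–Ulam theorem to non-linear odd mappings of spheres, as Siegel [14] does for isotropic classes. We test functions against exponentials of Gaussian fields. Estimating the second moment of such an exponential by counting common dyadic boxes is the key idea of [2]. To reach small and critical smoothness, we carry this out on random translates of a Cantor set, where one parameter controls many dyadic blocks at once.

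Section 2 constructs the algorithms on sequences. Section 3 contains facts about the function spaces and constructs the odd mappings. In Section 4 we prove (2) and (4). Section 5 gives the proof of (3) and an example.

## 2. CONTINUOUS $n$-TERM APPROXIMATION IN SPACES OF SEQUENCES

Put $h(k):=S(k)-r|k|\ge0$. Since $S$ is convex, homogeneous and piecewise linear, $h(k)\asymp\operatorname{dist}(k,|k|\Delta)$. Thus there are $\ll(l+1)^\nu(t+1)^d$ indices with $|k|=l$ and $h(k)\le t$. Hence for every fixed $\varepsilon>0$,
$$\sum_{|k|=l}2^{-\varepsilon h(k)}\ll(l+1)^\nu.\tag{5}$$

Fix $b\ge1$, and let $\mathcal K:=\{k\in\mathbf Z_+^d:|k|\le bL\}$ and $K:=\#\mathcal K\ll L^d$. We consider arrays $x=(x_i)$, $i=(k,s)$, $k\in\mathcal K$. The block $x_k$ has $N_k:=6^d2^{|k|}$ entries. We write
$$\|x_k\|_{(p)}:=N_k^{-1/p}\|x_k\|_{l_p},\qquad\|x\|_{p,\theta}:=\big\|\{2^{S(k)}\|x_k\|_{(p)}\}_k\big\|_{l_\theta},\qquad R:=R_{\mathbf V}.$$
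The decay of $V_m$ and Nikol'skii's inequality for polynomials of degree at most $4n^b$ give
$$\sum_s|\varphi_{k,s}|\le C_0,\qquad\|Rx\|_\infty\ll\|Rx\|_q\quad\text{for }q=L.\tag{6}$$
In this section $n$ is sufficiently large. By a *sparse mapping* we mean a positive homogeneous continuous mapping of arrays whose values have $\ll n$ non-zero entries.

**LEMMA 1.** *Let $2<u<\infty$ be fixed, and $2\le q\le L$. There is a sparse mapping $x\mapsto y$ such that*
$$\|R(x-y)\|_q\ll\sum_{k\in\mathcal K}\|x_k\|_{(u)}\min\{(qN_k/n)^{1/2},(qN_k/n)^{1/u}\}.\tag{7}$$

*Proof.* Let $u'\in(1,2)$ be conjugate to $u$. Put
$$m_k:=\min\{N_k,n/q\},\qquad t_k:=\Big(\frac q{nm_k}\Big)^{1/2},\qquad e_k:=t_km_k^{1/u'}\|x_k\|_{l_u}.$$
Then $e:=\sum e_k$ is the right-hand side of (7), and $q/n\le t_k\le(L/n)^{1/2}$.

Let $\Xi$ be the set of arrays $\xi_i=\int\varphi_i\phi$ with $\|\phi\|_{q'}\le1$. Then $\|Rx\|_q=\max_{\xi\in\Xi}(x,\xi)$, and $\|\xi_k\|_{l_1}\le C_0$ on $\Xi$. Let $\Xi_0:=\{\xi\in\Xi:\max_i|\xi_i|\le n^{-1/3}\}$. For $i=(k,s)$ we always write $z_i:=|\xi_i|/t_k$.

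*Step 1: the weights.* For $\rho>0$ and $U$ uniformly distributed on $(0,1)$, put
$$\Omega(\rho,U):=\max\{1,(U/\rho)^{1/u'}\},\qquad g_a(z,\rho):=\mathbb E\big(z/\Omega(\rho,U)-a\big)_+.$$
We have $\mathbb P(\Omega\le z)=\min\{1,\rho z^{u'}\}$ for $z\ge1$. As $1<u'<2$, it follows that
$$\mathbb E\,\Omega^{-2}\ll\rho,\qquad g_{1/2}(z,\rho)\ll\rho z^{u'}\ \ (z\ge0),\qquad g_4(z,\rho)\ge\min\{1,\rho(z/5)^{u'}\}\ \ (z\ge5).\tag{8}$$

Call $\lambda=(\lambda_k)$ admissible if its entries are integer powers of two, $\lambda_k\ge1/K$, and $\sum\lambda_k\le4$. Take independent copies $U_i$ of $U$, and put $\rho_k:=\lambda_kn/m_k$ and $\Omega_i:=\Omega(\rho_k,U_i)$. We claim that the $U_i$ can be fixed so that, for all admissible $\lambda$ and $a\in\{1/2,4\}$,
$$Z:=\sup_{\xi\in\Xi_0}\Big|\sum_i\big((z_i/\Omega_i-a)_+-g_a(z_i,\rho_k)\big)\Big|\ll n.\tag{9}$$

The function $(|\cdot|-a)_+$ is a contraction vanishing at zero. Symmetrization and the contraction principle [9, Theorem 4.12] therefore give, with independent signs $\epsilon_i$,
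$$\mathbb EZ\le4\,\mathbb E\Big\|\sum_i\frac{\epsilon_i\varphi_i}{t_k\Omega_i}\Big\|_q.$$
At each point of $\mathbf T^d$ the summands are bounded by $C_0n/q$. By (6) and (8), their total variance is $\ll\sum_k\rho_k/t_k^2\le4n^2/q$. Bernstein's moment inequality yields
$$\mathbb EZ\ll\sqrt q\,(n/\sqrt q)+q(n/q)=2n.$$

We next use the functional Hoeffding inequality [17, Theorem 3.26]. It states that a supremum $Z$ of sums of independent variables satisfies $\mathbb P(Z>\mathbb EZ+t)\le\exp(-t^2/4v)$, provided that in each sum the squared lengths of the ranges of the summands add up to at most $v$. Here we may take
$$v=\sup_{\Xi_0}\sum_i z_i^2\le C_0Kn^{5/3}.$$
Thus $\mathbb P(Z>\mathbb EZ+n)\le\exp(-n^{1/3}/(4C_0K))$. There are at most $(3+\log_2K)^K$ admissible $\lambda$, so a union bound proves (9).

*Step 2: the mapping.* For $x\ne0$ put $\lambda_k^*:=1/K+e_k/e$ and $\Omega_i^*:=\Omega(\lambda_k^*n/m_k,U_i)$. Let $y=y(x)$ minimize
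$$\|R(x-y)\|_q+\sum_it_k\Omega_i^*|y_i|+\frac qn\big(\|y\|_{l_2}^2+\|x\|_{l_2}^2\big)^{1/2},\tag{10}$$
and put $y(0):=0$. The function (10) is strictly convex in $y$, and is continuous and positive homogeneous in $(x,y)$. Comparison with $y=0$ gives $\|y(x)\|_{l_2}\le C_n\|x\|_{l_2}$. Hence the minimizer is unique, continuous and positive homogeneous.

By the optimality condition, there is $\xi\in\Xi$ with $(x-y,\xi)=\|R(x-y)\|_q$ which is a subgradient at $y$ of the last two terms of (10). Consequently $\xi_iy_i\ge0$ and $z_i\le2\Omega_i^*$ for all $i$, while $z_i\ge\Omega_i^*$ if $y_i\ne0$.

Choose an admissible $\lambda$ with $\lambda^*_k\le\lambda_k<2\lambda_k^*$. Then $\Omega_i\le\Omega_i^*\le2\Omega_i$, and so
$$z_i\le4\Omega_i,\qquad z_i\ge\Omega_i\ \text{ if }y_i\ne0,\qquad\|R(x-y)\|_q\le(x,\xi).\tag{11}$$
Since $\rho_k\ge1/K$, we have $|\xi_i|\le4K(L/n)^{1/2}\le n^{-1/3}$. Thus (9) applies to $\xi$.

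*Step 3: the estimates.* By (11) and (9) with $a=4$, we have $\sum_ig_4(z_i,\rho_k)\ll n$. If $z_i\ge5$, then $\Omega_i>1$, and $\rho_k(z_i/5)^{u'}\le\rho_k\Omega_i^{u'}=U_i\le1$. So (8) gives $\sum_{z_i\ge5}\rho_kz_i^{u'}\ll n$.

For the other indices $z_i^{u'}\le25\min\{1,z_i\}$. The sum of $\min\{1,z_i\}$ over the $k$th block is at most $\min\{N_k,C_0/t_k\}\ll m_k$. Since $\sum\rho_km_k\le4n$, we conclude that
$$\sum_i\rho_kz_i^{u'}\ll n.\tag{12}$$
Now (11), (9) with $a=1/2$, (8) and (12) give
$$\#\operatorname{supp}y\le2\sum_i(z_i/\Omega_i-1/2)_+\ll n.$$
Finally, put $\eta_k:=\|\xi_k\|_{l_{u'}}/(t_km_k^{1/u'})$. Then (12) reads $\sum\lambda_k\eta_k^{u'}\ll1$. As $e_k\le e\lambda_k$, Hölder's inequality gives
$$(x,\xi)\le\sum_ke_k\eta_k\le e\sum_k\lambda_k(1+\eta_k^{u'})\ll e.\qquad∎$$

The next lemma uses soft thresholding, as in [5]. For estimates of this kind without continuity, see [8].

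**LEMMA 2.** *Let $1\le p<\infty$, $p\le u\le\infty$, $0<\theta\le\infty$ and $\sigma>1/p-1/u$. There is a sparse mapping $x\mapsto y$ such that $z:=x-y$ satisfies*
$$\sum_{k\in\mathcal K}N_k^{r-\sigma}\|z_k\|_{(u)}\ll n^{-\sigma}L^{\nu(\sigma+1-1/\theta)_+}\|x\|_{p,\theta}.$$

*Proof.* It suffices to define the mapping for $\|x\|_{p,\theta}=1$. Put
$$w_k:=2^{S(k)}\|x_k\|_{(p)},\qquad 2^{l_0}:=n/L^\nu,\qquad d_k:=\big||k|-l_0\big|+h(k),\qquad\mu_k^0:=L^{-\nu}2^{-\delta d_k},$$
where $0<\delta\le1/2$ is chosen below. Let $\mu_k:=\mu_k^0$ if $\theta\ge1$, and $\mu_k:=\mu_k^0+w_k^\theta$ if $\theta<1$. By (5), $\sum\mu_k\ll1$. With $c_k:=N_k/(n\mu_k)$, define
$$T_k:=\|x_k\|_{(p)}c_k^{1/p}\min\{1,(2c_k-1)_+\},\qquad y_i:=(|x_i|-T_k)_+\operatorname{sign}x_i.$$
The block $y_k$ has at most $n\mu_k$ non-zero entries, so this is a sparse mapping. Moreover, $z_k=0$ if $c_k\le1/2$, and always $\|z_k\|_{(u)}\le\|x_k\|_{(p)}c_k^{1/p-1/u}$. Hence, for $0\le\varepsilon\le\sigma-1/p+1/u$,
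$$N_k^{r-\sigma}\|z_k\|_{(u)}\ll n^{-\sigma}w_k\mu_k^{-\sigma}c_k^{-\varepsilon}2^{-h(k)}.\tag{13}$$

If $\sigma\le1/\theta-1$, take $\varepsilon=0$, $\delta=1/2$, and sum the inequalities $w_k\mu_k^{-\sigma}\le w_k^\theta$.

Otherwise put $\vartheta:=\min\{\theta,1\}$ and $\sigma':=\sigma+1-1/\vartheta>0$. Take $0<\varepsilon\le\min\{\sigma',1/4\}$ allowed in (13), and $\delta:=\varepsilon/(2\sigma')$. Since $w_k\le w_k^\vartheta\mu_k^{1/\vartheta-1}$ and $\mu_k\ge\mu_k^0$, the right-hand side of (13) is at most
$$n^{-\sigma}w_k^\vartheta(\mu_k^0)^{-\sigma'}2^{\varepsilon(l_0-|k|)-h(k)}.$$
If $z_k\ne0$, then $n\mu_k^0<2N_k$, which implies $(l_0-|k|)_+\le h(k)+C$. The last exponent is then at most $-\varepsilon d_k+C$. Therefore the sum in the lemma is
$$\ll n^{-\sigma}L^{\nu\sigma'}\sum_kw_k^\vartheta2^{-\varepsilon d_k/2}\ll n^{-\sigma}L^{\nu(\sigma'+\kappa)},$$
by Hölder's inequality and (5). It remains to note that $\sigma'+\kappa=\sigma+1-1/\theta$. ∎

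## 3. FUNCTION SPACES, ODD MAPPINGS AND OTHER AUXILIARIES

Let $v_kf$ be the convolution of $f$ with $\prod_i(V_{2^{k_i}}-V_{2^{k_i-1}})(x_i)$, where $V_{1/2}:=0$. Let $\delta_kf$ be the part of the Fourier series with frequencies $[2^{k_i-1}]\le|s_i|<2^{k_i}$. As in [5, Lemmas 6 and 7], we use the (quasi-)norms
$$\|f\|_{\mathbf B^A_{p,\theta}}:=\big\|\{2^{S(k)}\|v_kf\|_p\}_k\big\|_{l_\theta},\qquad\|f\|_{\mathbf W^A_p}:=\Big\|\Big(\sum_k4^{S(k)}|\delta_kf|^2\Big)^{1/2}\Big\|_p,$$
the second for $1<p<\infty$. We need the standard embeddings
$$\mathbf B^A_{\infty,2}\subset\mathbf W^A_p\subset\mathbf B^A_{\min\{p,2\},2},\qquad\mathbf W^A_p\subset\mathbf B^A_{u,u}\quad(2\le u\le p).\tag{14}$$

We have $v_kf=\sum_sx_{k,s}\varphi_{k,s}$, where $x_{k,s}$ is the value of $v_kf$ at the centre of $\varphi_{k,s}$, and $\|x_k\|_{(p)}\asymp\|v_kf\|_p$ [5, (33)–(34)]. Let $x(f)$ be the array of these coefficients with $k\in\mathcal K$. If $r>1/p$, we take $b:=2r/(r-1/p)$. Since $\|v_kf\|_\infty\ll2^{|k|/p}\|v_kf\|_p$, we get
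$$\|x(f)\|_{p,\theta}\ll1,\qquad\|f-Rx(f)\|_\infty\ll n^{-r},\qquad f\in\mathbf{SB}^A_{p,\theta}.\tag{15}$$

The linear mapping $f\mapsto x(f)$ is continuous on $L_1$. Composing it with a sparse mapping gives a continuous algorithm in $\mathbf V$ with $Cn$ terms. Its error bounds all six widths with index $C'n$, by their definitions and the inequalities $\delta_{2n+1}\le a_n\le\beta_n\le\alpha_n$ [5, (7)–(8)]. A constant factor in the index does not affect our orders.

**LEMMA 3.** *Let $z\mapsto f_z$ be an odd continuous mapping from the unit sphere of $\mathbf R^{2n+2}$ into $W$, with $\|f_z\|_X\ge t$. Then $\gamma_n(W,X)\ge t$.*

*Proof.* Each of the algorithms in question factors through a continuous mapping $G$ into a metric space which is a countable union of closed sets of dimension at most $n$. By the countable sum theorem, the compact set $\{G(f_z)\}$ has dimension at most $n$. By the Menger–Nöbeling theorem, it embeds in $\mathbf R^{2n+1}$. The Borsuk–Ulam theorem gives $z$ with $G(f_z)=G(-f_z)$. The error at one of $\pm f_z$ is then at least $t$. ∎

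Below, $g$ denotes a standard Gaussian vector in $\mathbf R^M$, and $c>0$ denotes small constants.

**LEMMA 4.** *Let $\Lambda$ be a bounded operator from a Hilbert space $\mathcal H$ into $X$. Let $F:\mathbf R^M\to\mathcal H$ be odd and satisfy*
$$\|F(w)-F(w')\|^2\le(B(w-w'),w-w')$$
*with a positive semidefinite matrix $B$. Suppose that random functionals $\mu_g\in X^*$ satisfy*
$$\mathbb E\|\mu_g\|^2\le1,\qquad\mathbb E\|\Lambda^*\mu_g\|^2\le\sigma^2,\qquad\mathbb E\,\mu_g(\Lambda F(g))\ge t>0.$$
*Then for $1\le m\le ct^4/(\sigma^4\operatorname{tr}B^2)$ there is a linear mapping $G:\mathbf R^m\to\mathbf R^M$ such that $\|\Lambda F(Gz)\|_X\ge t/4$ for all unit vectors $z$.*

*Proof.* Consider on $\mathcal H$ the seminorm
$$\|\phi\|_*:=\inf_{\phi'}\big(\|\Lambda(\phi-\phi')\|_X+\sigma\|\phi'\|\big).$$
It is bounded by both $\|\Lambda\phi\|_X$ and $\sigma\|\phi\|$. Also $\mu_g(\Lambda\phi)\le\|\phi\|_*\max\{\|\mu_g\|,\|\Lambda^*\mu_g\|/\sigma\}$. By the Cauchy–Schwarz inequality, $\mathbb E\|F(g)\|_*^2\ge t^2/2$.

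Let $\Pi$ be the spectral projection of $B$ corresponding to the eigenvalues at most $\lambda:=100\sigma^2t^{-2}\operatorname{tr}B^2$. Then
$$\mathbb E\|F(g)-F(\Pi g)\|_*^2\le\sigma^2\lambda^{-1}\operatorname{tr}B^2=t^2/100.$$
Hence $H(g):=\|F(\Pi g)\|_*$ satisfies $(\mathbb EH^2)^{1/2}\ge0.6t$. It is Lipschitz with constant $\eta:=\sigma\sqrt\lambda$, and $\eta\sqrt m\le10\sqrt c\,t$. The Gaussian Poincaré inequality gives $\mathbb EH\ge0.6t-\eta\ge t/2$.

We finish by an argument of Schechtman [13]. Let $G_0$ be a standard Gaussian $M\times m$ matrix. For unit vectors $z,z'$, the vectors $G_0(z+z')$ and $G_0(z-z')$ are independent. Conditionally on the first, $H(G_0z)-H(G_0z')$ has mean zero. By Gaussian concentration it is subgaussian with parameter $\eta\|z-z'\|_{l_2}$. Dudley's entropy bound now gives
$$\mathbb E\sup_z|H(G_0z)-\mathbb EH|\le C\eta\sqrt m\le t/4.$$
Take $G:=\Pi G_0$ for a suitable realization. ∎

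For an integer $k\ge7$ and $m=2^{k-7}$, put
$$\psi_k(t):=\cos(6\pi mt)\,\frac{\sin^2\pi mt}{m\sin^2\pi t}.$$
For a vector $k$ with all $k_i\ge7$, let $\psi_k$ be the tensor product. Its spectrum lies in the dyadic block with index $(k_i-5)_i$. Measuring $|x_i|$ modulo 1, we have
$$\psi_k(x)\gg2^{|k|}\ \text{ if all }|x_i|\le2^{-k_i},\qquad|\psi_k(x)|+|\psi_k*\psi_k(x)|\ll\prod_i\frac{2^{k_i}}{(1+2^{k_i}|x_i|)^2}.\tag{16}$$
For a finite sum $f=\sum_k\psi_k*F_k$ it follows that
$$\|f\|_{\mathbf B^A_{\infty,\theta}}\ll\big\|\{2^{S(k)}\|F_k\|_\infty\}\big\|_{l_\theta},\qquad\|f\|_{\mathbf W^A_p}\ll\Big\|\Big(\sum_k4^{S(k)}F_k^2\Big)^{1/2}\Big\|_p.\tag{17}$$
The second estimate uses the Fefferman–Stein maximal inequality in each variable.

Let $\Gamma_1,\dots,\Gamma_d\subset\mathbf N$ be infinite sets. Let $\omega$ be the distribution of the random point whose $i$th coordinate has independent equiprobable binary digits in the positions from $\Gamma_i$ (the *free* digits), and zeros elsewhere. A *cell of type* $j\in\mathbf Z^d_+$ is obtained by prescribing the first $j_i$ free digits of each coordinate. The *type* $j(k)$ of an index $k$ is given by
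$$j_i(k):=\#(\Gamma_i\cap[1,k_i]).$$
Up to null sets, the $2^{|j(k)|}$ cells $Q$ of type $j(k)$ lie in distinct dyadic boxes $I_k(Q)$ with sides $2^{-k_i}$. We write $I_k(x):=I_k(Q)$ for $x\in Q$.

**LEMMA 5.** *Let $\Sigma$ be a finite set of indices with all $k_i\ge7$, and suppose that $|j(k)|=j_0$ on $\Sigma$. Put $\mathcal J:=j(\Sigma)$ and $\mathcal N(t):=\#\{j\in\mathcal J:j\le t\}$. Let $P$ be a positive multiple of $2^{j_0}$, let $0<\beta\le1$, and assume:*

*(a) at most $D$ elements of $\Sigma$ have the same type, and $P2^{-|k|}\le D$ on $\Sigma$;*

*(b) $\beta^2\mathcal N(t)\le(1+|t|-j_0)/4$ for all $t\in\mathbf Z^d_+$ with $|t|\ge j_0$;*

*(c) either $q=\infty$, or all $\Gamma_i=\mathbf N$ and $q\ge\max\{2,\beta^2\#\mathcal J\}$.*

*Then for $1\le m\le cP\,\#\Sigma/D$ there is an odd continuous mapping $z\mapsto f_z=\sum_{k\in\Sigma}\psi_k*F_k$ on the unit sphere of $\mathbf R^m$ such that*
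$$|F_k|\le b_k:=(1+P2^{-|k|})^{1/2},\qquad\|f_z\|_q\gg\beta\,\#\Sigma.$$
*We can also arrange that $\sum_kF_k^2\le1$ under the further assumption*

*(d) $|k|=l$ on $\Sigma$, $P\,\#\Sigma\le2^l$, and $k_i'-k_i\ge2(j_i(k')-j_i(k))$ whenever $k,k'\in\Sigma$ and $k_i'\ge k_i$.*

*The constants depend only on $d$.*

*Proof.* *Step 1: the construction.* Let $N:=P2^{-j_0}$, and take points $y_1,\dots,y_N\in\mathbf T^d$, to be chosen later. The coordinates of $g$ are indexed by pairs $\iota=(a,Q)$, where $1\le a\le N$ and $Q$ is a cell with type in $\mathcal J$. Let $\chi_{k,\iota}$ be the indicator of $y_a+I_k(Q)$ if $Q$ has type $j(k)$, and zero otherwise.

Put $Y_k:=\sum_\iota\chi_{k,\iota}$. Put $Y:=\sum_kY_k$ if (d) is assumed, and $Y:=0$ otherwise. Define
$$F_k(g):=e^{-Y/2}\,b_k\sin\Big(b_k^{-1}\sum_\iota g_\iota\chi_{k,\iota}\Big).$$
Then $|F_k|\le b_k$. Under (d) we have $b_k^2\le2$, so $\sum F_k^2\le2Ye^{-Y}\le1$.

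Let $\mathcal H$ be the space of tuples $F=(F_k)_{k\in\Sigma}$ with $\|F\|^2:=\sum2^{|k|}\|F_k\|_2^2$. Let $\Lambda F:=\sum\psi_k*F_k$, with values in $X=L_q$, or in $X=C(\mathbf T^d)$ if $q=\infty$. The Lipschitz hypothesis of Lemma 4 holds with
$$B_{\iota\iota'}:=\sum_k2^{|k|}\int\chi_{k,\iota}\chi_{k,\iota'}.$$
Let $e(a,x)$ be the vector with ones at the pairs $(a,Q)$ such that $x\in Q$, and zeros elsewhere. Put
$$\rho_a(x):=\exp\big(\beta(g,e(a,x))-\tfrac12\beta^2\#\mathcal J\big),\qquad\mu_g(f):=\frac1N\sum_a\int f(y_a+x)(\rho_a(x)-1)\,d\omega(x).$$

*Step 2: second moments.* Let $x,x'$ be independent with distribution $\omega$. Let $t_i$ be the number of initial free digits in which $x_i$ and $x_i'$ agree. A given vector $t$ has probability $2^{-|t|-d}$. We have $\mathbb E\rho_a(x)=1$ and $\mathbb E\rho_a(x)\rho_a(x')=e^{\beta^2\mathcal N(t)}$.

If $s:=|t|-j_0<0$, then $\mathcal N(t)=0$. Otherwise $\mathcal N(t)\le(1+s)^d$, and (b) gives
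$$e^{\beta^2\mathcal N(t)}-1\le\beta^2(1+s)^de^{(1+s)/4}\ll\beta^22^{s/2}.\tag{18}$$
Summing over $t$, we get $\mathbb E(\int\rho_a\,d\omega)^2\ll1$. If $q<\infty$, then $\omega$ is Lebesgue measure, and Hölder's inequality and (c) give
$$\mathbb E\|\rho_a\|_{q'}^2\le(\mathbb E\|\rho_a\|_1^2)^{1-2/q}(\mathbb E\|\rho_a\|_2^2)^{2/q}\ll e^{2\beta^2\#\mathcal J/q}\ll1.$$
So $\mathbb E\|\mu_g\|^2_{X^*}\ll1$ in both cases.

The summands of $\mu_g$ are independent and centred. Therefore
$$\mathbb E\|\psi_k*\mu_g\|_2^2=\frac1N\iint(\psi_k*\psi_k)(x-x')\big(e^{\beta^2\mathcal N(t)}-1\big)\,d\omega(x)\,d\omega(x').$$
Write $j=j(k)$. Given $x$ and $t$, the coordinates of $x'$ are independent, and $x_i'$ falls in any dyadic interval of length $2^{-k_i}$ with probability at most $2^{1-(j_i-t_i)_+}$. By (16), the conditional mean of $|\psi_k*\psi_k(x-x')|$ is $\ll2^{|k|-|(j-t)_+|}$.

Put $s':=|(t-j)_+|=s+|(j-t)_+|$. At most $(2s'+1)^d$ vectors $t$ with $s\ge0$ have a given $s'$. By (18), the double integral is
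$$\ll\beta^22^{|k|-j_0}\sum_{s'\ge0}(2s'+1)^d2^{-s'/2}\ll\beta^22^{|k|-j_0}.$$
Thus, for any choice of the $y_a$,
$$\mathbb E\|\Lambda^*\mu_g\|^2=\sum_k2^{-|k|}\,\mathbb E\|\psi_k*\mu_g\|_2^2\ll\beta^2\#\Sigma/P.\tag{19}$$

*Step 3: the correlation.* Multiplication of the Gaussian density by $\rho_a(x)$ shifts $g$ by $\beta e(a,x)$. For a centred Gaussian variable $\zeta$ of variance $v$ we have $\mathbb E\sin(\zeta+w)=e^{-v/2}\sin w$. Hence $\Theta:=\mathbb E\mu_g(\Lambda F(g))$ equals
$$\frac1N\sum_{a,k}b_k\sin\frac\beta{b_k}\int\!\!\int_{I_k(x)}\psi_k(x-y)\exp\Big(-\frac{Y(y_a+y)}2-\frac{Y_k(y_a+y)}{2b_k^2}\Big)\,dy\,d\omega(x).$$
By (16), $0\le\Theta\ll\beta\,\#\Sigma$.

Now let the $y_a$ be independent and uniform on $\mathbf T^d$, and let $y$ be uniform on $I_k(x)$. The mean of $Y_k(y_a+y)$ is at most $1+P2^{-|k|}=b_k^2$.

Under (d) we also need the mean of $Y(y_a+y)$. The translates other than the $a$th contribute at most $P2^{-l}\#\Sigma\le1$. For $y$ to lie in one of the boxes $I_{k'}(Q)$, its non-free digits in the positions $(k_i,k_i']$ must vanish. By (d), there are at least $|(k'-k)_+|/2$ of these digits. So the $a$th translate contributes at most
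$$\sum_{|k'|=|k|}2^{-|(k'-k)_+|/2}\ll1.$$

By Jensen's inequality and (16), the mean of $\Theta$ is $\gg\beta\,\#\Sigma$. In view of the upper bound for $\Theta$, it follows that $\Theta\gg\beta\,\#\Sigma$ with probability bounded away from zero.

*Step 4: the trace.* The diagonal entries of $B$ are at most $D$, and their sum is $P\,\#\Sigma$. The off-diagonal entries with $a=a'$ vanish. If $a\ne a'$, then $B_{\iota\iota'}$ is at most the number of $k$ for which the two corresponding boxes meet. They meet for both $k$ and $k'$ with probability at most $2^{d-|k\vee k'|}$, where $\vee$ is the coordinatewise maximum. Moreover,
$$\sum_{k':\,|k'|\ge|k|}2^{-|k\vee k'|}\le2^{-|k|}\sum_{s\ge0}(2s+1)^d2^{-s}\ll2^{-|k|}.$$
By (a), the mean of $\operatorname{tr}B^2$ is therefore
$$\ll DP\,\#\Sigma+P^2\sum_{k\in\Sigma}2^{-|k|}\ll DP\,\#\Sigma.$$
By Markov's inequality we can fix the $y_a$ so that both $\Theta\gg\beta\,\#\Sigma$ and $\operatorname{tr}B^2\ll DP\,\#\Sigma$. Apply Lemma 4 to a constant multiple of $\mu_g$. By (19), it allows all $m\le cP\,\#\Sigma/D$. ∎

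We now choose the indices. Fix a simplex $\Delta'\subset\Delta$ of dimension $\nu'\le\nu$. For large $l$, let $\Sigma_l$ consist of all $k$ with $|k|=l$ and $k_i\ge7$ which lie within $l_\infty$-distance $8d$ of $l\Delta'$. Then
$$\#\Sigma_l\asymp l^{\nu'},\qquad S(k)=rl+O(1)\quad(k\in\Sigma_l),\tag{20}$$
and a cube of side $s$ contains $\ll(1+s)^{\nu'}$ points of $\Sigma_l$. For the lower bound on $\#\Sigma_l$, round the points $(l-7d)x+(7,\dots,7)$, $x\in\Delta'$, preserving the sum of the coordinates.

**LEMMA 6.** *Let $\nu'=\nu\ge1$ and let $l$ be large. Let $J=1$, or let $\nu\ge2$ and $J=[\frac12\log_2l]$. There is a set $\Sigma\subset\bigcup_{l-J<l'\le l}\Sigma_{l'}$ with $\#\Sigma\asymp Jl^\nu$, and there are odd continuous mappings $z\mapsto f_z=\sum_{k\in\Sigma}\psi_k*F_k$ on the unit sphere of $\mathbf R^m$ with $\|f_z\|_\infty\gg Jl^\nu$, of each of the following kinds:*

*(i) with $|F_k|\ll2^{(l-|k|)/2}$, for any $1\le m\le c2^ll$;*

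*(ii) if $J=1$, with $\sum_kF_k^2\le1$, for any $1\le m\le c2^ll^{1-\nu}$.*

*Proof.* Put $T:=\lceil l^{1-1/\nu}\rceil$, so that $J\le2^{J-1}\le T$. By averaging, there is $a\in\mathbf Z^d$ such that at least a fraction $3^{-d}$ of the indices in $\bigcup\Sigma_{l'}$ satisfy
$$(k_i-a_i)\bmod3T\in[2T,3T),\qquad i=1,\dots,d.$$
Retain these indices, and let $\Gamma_i$ consist of the positive integers $w$ with $(w-a_i)\bmod3T\in[0,T)$.

The retained indices lie in a $3T$-periodic family of cubes of side $T$. Two of them have the same type exactly when they lie in the same cube. Moving by $w\ge1$ periods in the $i$th direction increases $j_i(k)$ by $wT$, and increases $k_i$ by at least $2wT$. This gives the last condition in (d).

The numbers $|j(k)|=l/3+O(T)$ are congruent modulo $T$, so they take $O(1)$ values. Let $\Sigma$ correspond to the most frequent value $j_0$. Then $\#\Sigma\asymp Jl^\nu$ and $j_0\le l/2$. Each type is shared by at most $D:=CJT^\nu$ indices, where $C\ge1$.

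Let $s=|t|-j_0\ge0$. The types $j\le t$ in $\mathcal J$ lie in a cube of side $s$. The corresponding cubes of indices lie in a cube of side $3s+T$, and within distance $O(T)$ of $l\Delta'$. Hence
$$\mathcal N(t)\ll\min\{1+s/T,\ l/T\}^\nu\ll1+s\,l^{\nu-1}/T^\nu\le1+s.$$
Thus (b) holds with a constant $\beta$. Also $\#\Sigma/D\asymp l$.

For (i), apply Lemma 5 with $q=\infty$ and $P=2^l$, noting that $P2^{-|k|}\le T\le D$. For (ii), let $P$ be the largest power of two not exceeding $2^l/\#\Sigma$, so that (d) holds. In both cases $P$ is a multiple of $2^{j_0}$. ∎

## 4. NON-LINEAR WIDTHS OF BESOV CLASSES

**THEOREM 1.** *Let $1\le p\le\infty$, $0<\theta\le\infty$, and let $A$ be a finite subset of $\mathbf R^d$ with $r>1/p$. Then*
$$\gamma_n(\mathbf{SB}^A_{p,\theta},L_\infty)\asymp E_\theta(n),$$
*and this order is attained by $\mathbf V$.*

For large smoothness we shall obtain Theorem 1 from a more precise statement.

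**THEOREM 2.** *Assume in addition that $\nu\ge1$ and $\bar r>1/2$. Then, with constants independent of $1\le q\le\infty$,*
$$\gamma_n(\mathbf{SB}^A_{p,\theta},L_q)\asymp n^{-r}L^{\nu(r+1/2-1/\theta)}\min\{q,L\}^{1/2},$$
*and this order is attained by $\mathbf V$.*

By inclusion, we may assume $p<\infty$ (still with $r>1/p$) in all upper bounds, and $p=\infty$ in all lower bounds. We may also assume that $n$ is large.

*Proof of Theorem 2.* Let $2\le q\le L$, and let $\sigma>0$ satisfy $0<r-\sigma\le1/2$. Since $r>1/p$, we can choose $u$ with
$$(1/p-\sigma)_+<1/u<\min\{1/p,\ r-\sigma\}.$$
Apply Lemma 2 to $x(f)$, and then Lemma 1 to the remainder. Let $G(f)$ be the sum of the two sparse arrays. The minimum in (7) is at most $(qN_k/n)^{r-\sigma}$. Together with (15), this gives
$$\|f-RG(f)\|_q\ll n^{-r}q^{r-\sigma}L^{\nu(\sigma+1-1/\theta)_+},\qquad f\in\mathbf{SB}^A_{p,\theta}.\tag{21}$$
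By (6) and (15), the estimate with $q=L$ also holds in the uniform norm. Taking $\sigma=r-1/2$ proves the upper bound for $2\le q\le\infty$. The case $q<2$ follows from $q=2$.

For the lower bound, let $1\le\nu'\le\nu$ and $2\le q\le l$. Apply Lemma 5 with
$$\Gamma_i=\mathbf N,\qquad\Sigma=\Sigma_l,\qquad P=2^l,\qquad D=1,\qquad\beta^2=cq/l^{\nu'}.$$
For small $c$, conditions (b) and (c) hold because, with $s=|t|-l$,
$$\mathcal N(t)\ll\min\{1+s,l\}^{\nu'}\le(1+s)l^{\nu'-1}.$$
By (17) and (20), for $m\le c2^ll^{\nu'}$ we obtain an odd mapping with
$$\|f_z\|_q\gg(ql^{\nu'})^{1/2},\qquad\|f_z\|_{\mathbf B^A_{\infty,\theta}}\ll2^{rl}l^{\nu'/\theta}.$$

The Littlewood–Paley theorem gives $\|f_z\|_4\ll l^{\nu'/2}$. For the mapping with $q=2$, the inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then yields $\|f_z\|_1\gg l^{\nu'/2}$. For $q>l$ we use the mapping constructed with $q=l$.

Choose the least $l$ which allows $m=2n+2$. Then $2^ll^{\nu'}\asymp n$, and Lemma 3 gives
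$$\gamma_n(\mathbf{SB}^A_{\infty,\theta},L_q)\gg n^{-r}L^{\nu'(r+1/2-1/\theta)}\min\{q,L\}^{1/2},\qquad1\le q\le\infty.\tag{22}$$
Take $\nu'=\nu$. ∎

The proofs of (21) and (22) did not use the assumption $\bar r>1/2$. The same construction with $\nu'=0$, $q=2$ and a small constant $\beta$ gives, for every $\nu\ge0$,
$$\gamma_n(\mathbf{SB}^A_{\infty,\theta},L_q)\gg n^{-r},\qquad1\le q\le\infty.\tag{23}$$

*Proof of Theorem 1.* We distinguish four cases.

*Case 1: $\nu\le1$ or $\bar r\le0$.* Lemma 2 with $u=\infty$ and $\sigma=r$, together with (6) and (15), gives the upper bound $n^{-r}L^{\nu(r+1-1/\theta)_+}$. If the exponent of $L$ is zero, the lower bound is (23). Otherwise it is (22) with $\nu'=1$. In particular, for $\nu=0$ the order is $n^{-r}$ in all $L_q$, uniformly in $q$.

In the remaining cases $\nu\ge2$.

*Case 2: $\bar r>1/2$.* This is Theorem 2 with $q=\infty$.

*Case 3: $\theta<1$ and $0<\bar r\le1/2$.* Use (21) with $\sigma=1/\theta-1$ and $q=L$, and (22) with $\nu'=1$. Both give $n^{-r}L^{\bar r}$.

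*Case 4: $\theta\ge1$ and $r\le1/2$.* Here $p>2$. Let $x=x(f)$, $w_k:=2^{S(k)}\|x_k\|_{(p)}$ and $2^{l_1}:=n/L$. With $u=p$ and $q=L$, the $k$th term of (7) is
$$\ll(L/n)^r\,w_k2^{-h(k)}\min\big\{2^{(1/2-r)(|k|-l_1)},\ 2^{(1/p-r)(|k|-l_1)}\big\}.$$
If $r<1/2$, the minimum decays geometrically on both sides of $|k|=l_1$. By Hölder's inequality and (5), the sum is $\ll(L/n)^rL^{\nu\kappa}$.

If $r=1/2$, keep unchanged the blocks with $2^{|k|}\le n/L^d$, which contain $\ll n$ terms, and apply Lemma 1 to the rest. Only $O(\log L)$ levels below $l_1$ remain. The sum is therefore $\ll(L/n)^{1/2}(L^\nu\log L)^\kappa$. By (6) and (15), this proves the upper bounds.

For the lower bounds use Lemma 6(i), with $J=1$ if $r<1/2$, and $J=[\frac12\log_2l]$ if $r=1/2$. In both cases $2^{S(k)}\|F_k\|_\infty\ll2^{rl}$. So (17) gives
$$\|f_z\|_{\mathbf B^A_{\infty,\theta}}\ll2^{rl}(Jl^\nu)^{1/\theta}.$$
Choose the least $l$ which allows $m=2n+2$, so that $2^ll\asymp n$. Lemma 3 gives
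$$\gamma_n(\mathbf{SB}^A_{\infty,\theta},L_\infty)\gg(L/n)^r(JL^\nu)^{1-1/\theta}\asymp E_\theta(n).\qquad∎$$

## 5. NON-LINEAR WIDTHS OF SOBOLEV CLASSES

**THEOREM 3.** *Let $1<p<\infty$, $r>1/p$ and $\nu\ge1$.*

*(i) If $r>1/2$, then uniformly in $1\le q\le\infty$,*
$$\gamma_n(\mathbf{SW}^A_p,L_q)\asymp n^{-r}L^{\nu r}\min\{q,L\}^{1/2}.$$

*(ii) If $r<1/2$, then*
$$\gamma_n(\mathbf{SW}^A_p,L_\infty)\asymp n^{-r}L^{\nu(1-r)+r}.$$

*(iii) If $r=1/2$ and $\nu\ge2$, then*
$$\gamma_n(\mathbf{SW}^A_p,L_\infty)\asymp n^{-1/2}L^{(\nu+1)/2}(\log L)^{1/2}.$$

*The orders in (i) and (ii) are attained by $\mathbf V$.*

*Proof.* Part (i) follows from (14) and Theorem 2 with $\theta=2$. The lower bound in (iii) follows from (14) and Theorem 1.

For the lower bound in (ii), take the mapping of Lemma 6(ii), with $2^ll^{1-\nu}\asymp n$ and $m=2n+2$. By (17), $\|f_z\|_{\mathbf W^A_p}\ll2^{rl}$. Lemma 3 gives
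$$\gamma_n(\mathbf{SW}^A_p,L_\infty)\gg2^{-rl}l^\nu\asymp n^{-r}L^{\nu(1-r)+r}.$$

It remains to prove the upper bounds for $r\le1/2$. Let $f\in\mathbf{SW}^A_p$, $x=x(f)$ and $2^{l_2}:=nL^{\nu-1}$. By (14), the tail estimate in (15) holds, and $\|x\|_{u,u}\ll1$ for $2\le u\le p$. For $2<u\le p$ and $q=L$, Hölder's inequality and (5) bound the sum of the terms of (7) with $|k|=l$ by
$$C2^{-rl}L^{\nu(1-1/u)}(L2^l/n)^{1/u}=C2^{-rl}L^\nu2^{(l-l_2)/u}.$$
Apply Lemma 1 with $u=p$ to the part of $x$ with $|k|>l_2$. The error is
$$\ll2^{-rl_2}L^\nu=n^{-r}L^{\nu(1-r)+r}.$$
If $r<1/2$, apply Lemma 1 with some $2<u<1/r$ to the other part. The error has the same bound, which proves (ii).

If $r=1/2$, keep the blocks with $2^{|k|}\le n/L^d$ unchanged. The blocks with $n/L^d<2^{|k|}\le2^{l_2}$ occupy $O(\log L)$ levels and satisfy $\sum4^{h(k)}\|x_k\|_{l_2}^2\ll1$. On these blocks define $R_0:l_2\to L_\infty$ by $R_0w:=\sum2^{-h(k)}w_{k,s}\varphi_{k,s}$. By (5) and (6), the pointwise variance of $R_0g$ is $\ll L^\nu\log L$. Hence, again by (6),
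$$\mathbb E\|R_0g\|_\infty\ll(L^{\nu+1}\log L)^{1/2}.$$

The theorem of Pajor and Tomczak-Jaegermann [12] states that the image of the Euclidean unit ball under $R_0$ lies within $Cn^{-1/2}\,\mathbb E\|R_0g\|_\infty$ of a subspace of dimension at most $n$. A partition of unity gives a continuous mapping of this compact image into the subspace, with at most twice that bound as its error. Adjoining a basis of the subspace to the elements of $\mathbf V$ already used, we obtain a continuous algorithm with $\ll n$ terms and the error stated in (iii). ∎

For $\nu=0$ and $r>1/p$, the embeddings (14) and Theorem 1 show that the Sobolev widths in $L_\infty$ have order $n^{-r}$, attained by $\mathbf V$. By (23), the same order holds uniformly in all $L_q$.

For $r=1/2$, $p>2$ and $\nu=1$, the proof above gives only
$$n^{-1/2}L\ll\gamma_n(\mathbf{SW}^A_p,L_\infty)\ll n^{-1/2}L(\log L)^{1/2}.$$
We do not know the order in this case, nor whether the order in (iii) is attained by $\mathbf V$.

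**Example.** Let $S(k)=r|k|$ and $\theta=\infty$. Then $\mathbf{SB}^A_{p,\infty}$ is the periodic Hölder–Nikol'skii class $\mathbf{SH}^r_p$ of mixed smoothness $r$. Let $1\le p\le\infty$ and $r>1/p$. For $d=2$, Theorem 1 gives
$$\gamma_n(\mathbf{SH}^r_p,L_\infty)\asymp n^{-r}(\log n)^{r+1},$$
which for $p=\infty$, $0<r<1$ answers the periodic form of the question in [6]. For $d\ge3$ it gives
$$\gamma_n(\mathbf{SH}^r_p,L_\infty)\asymp n^{-r}\begin{cases}(\log n)^{d-1+r},&r<1/2,\\(\log n)^{d-1/2}\log\log n,&r=1/2,\\(\log n)^{(d-1)(r+1/2)+1/2},&r>1/2.\end{cases}$$
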